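\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Analyzing Training Without Continuity Assumptions:\\ When the Entropy-Derivative Formula Is Exact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gao and Hochwald express the mutual information after one-shot training of a large memoryless system as a difference of two entropy derivatives. Their theorem needs two continuity assumptions, and they ask when these are superfluous. We show that without them, provided the entropy limits exist and the normalized output entropy is bounded above, the formula gives exactly the largest mutual information obtainable by appending a sublinear number of training symbols distributed like the data. Our other results use a second-moment condition. For iid training with a limiting entropy, both assumptions hold at all but countably many training fractions if the data distribution is contiguous to the training distribution. Contiguity cannot be weakened, and every countable set occurs as the set of exceptions. For independent training symbols and a given training fraction, any prior can be replaced by one that is asymptotically indistinguishable during training, but for which the formula returns the mutual information with known parameters. Consequently, for iid inputs and a moment condition uniform in the parameters, the assumptions hold for all priors and all training fractions if and only if the capacity from the parameters to a block, per output dimension, is sublinear in the blocklength.
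\end{abstract}

\begin{IEEEkeywords}
training, mutual information, phase transition, contiguity, channel resolvability
\end{IEEEkeywords}

\section{Introduction}

This section states the problem and summarizes the results. A system with unknown parameters $g$ is used for a block of $B$ symbols. The first $T=\lfloor\tau B\rfloor$ inputs, where $\tau\in(0,1)$, are known training symbols, and the rest carry data. Let $z_t=(x_t,y_t)$ be the $t$th input-output pair, and let $X_t$, $Y_t$ and $Z_t$ collect the first $t$ inputs, outputs and pairs. The value of one-shot training is measured by
\begin{equation}
\cI'(\cX;\cY)=\lim_{B\to\infty}\frac1N I(x_{T+1};y_{T+1}|Z_T),
\end{equation}
where $N\ge1$ is the output dimension. Gao and Hochwald obtain this quantity from the entropy
\begin{equation}
\cH(\cY_\eps|\cX_\delta)=\lim_{B\to\infty}\frac1{NT}H(Y_{\lceil(1+\eps)T\rceil}|X_{\lceil(1+\delta)T\rceil}),
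\label{eq:H}
\end{equation}
in which subscripts equal to zero are omitted. Their main theorem \cite[Theorem 3]{GH}, \cite[Theorem 1]{MGH} is that $\cI'(\cX;\cY)=\Delta$, where
\begin{equation}
\Delta=\lim_{\eps\searrow0}\frac{\partial\cH(\cY_\eps|\cX)}{\partial\eps}-\lim_{\eps\searrow0}\frac{\partial\cH(\cY_\eps|\cX_\eps)}{\partial\eps}.
\label{eq:Delta}
\end{equation}

That theorem has three assumptions. Assumption A3 makes the system memoryless, with independent and identically distributed (iid) data. Assumptions A1 and A2 forbid two per-symbol entropies from jumping just after training, and must be checked model by model. Both \cite{GH} and \cite{MGH} end by asking which models satisfy A1 and A2 automatically, and suggest that iid inputs are enough. We know of no earlier answer.

We first find what \eqref{eq:Delta} computes when A1 and A2 are dropped. If the entropy limits exist and the normalized output entropy is bounded above, then (Theorem \ref{thm:main})
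\begin{equation}
\Delta=\max_{m=o(B)}\ \limsup_{B\to\infty}\frac1N I(x_{T+m+1};y_{T+m+1}|Z_{T+m})
\label{eq:intro}
\end{equation}
for every $\tau$ and any training. The same theorem shows that A1 implies A2.

The remaining results use a second-moment condition, A4, that every system with a fixed output quantizer meets.
\begin{itemize}
\item Suppose the training is iid with a limiting entropy, and the data distribution is contiguous to the training distribution (for instance, equal to it). Then A1, A2 and the formula hold for all but countably many $\tau$ (Theorem \ref{thm:iid}). For every noncontiguous pair of distributions, some system violates A1 at every $\tau$ (Example 1).
\item Exceptions occur even when all inputs are iid. Every nondecreasing function $\varphi(\tau)$ with values between zero and one bit is the one-shot mutual information of a scalar system, for which the formula returns the right limit $\varphi(\tau+)$ (Theorem \ref{thm:curves}).
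\item Fix $\tau$, and let the training symbols be independent. Any prior on $g$ can be changed so that the one-shot mutual information is asymptotically unaffected, while the formula returns the mutual information with known $g$ (Theorem \ref{thm:prior}). Among channels that meet A4 uniformly in $g$, this identifies those for which the assumptions are superfluous for all priors (Corollary \ref{cor:channels}).
\end{itemize}

Monotone entropy increments are a standard tool in coding theory \cite{MMU}, compressed sensing \cite{RP} and the study of ``all-or-nothing'' transitions \cite{NZ}. Phase transitions caused by random codebooks are analyzed in \cite{MGS}. Theorem \ref{thm:prior} draws on channel resolvability \cite{HV,Cuff,YH}. We say more about these connections after the corresponding proofs, and start with \eqref{eq:intro}.

\section{Relationship between $\Delta$ and Mutual Information}

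\subsection{The model and the assumptions}

The alphabets are standard Borel spaces. They may depend on $B$, as may $N$, the prior $\pi$ of $g$, the input distributions, and the channel density $p(y|x;g)$. Densities and entropies of outputs refer to a $\sigma$-finite measure, and these entropies are assumed finite for each $B$. Logarithms are natural. The blocklength may run through a subsequence, which covers the choice $B=\lceil T/\tau\rceil$ in \cite{GH}. Throughout, we assume the following.

\smallskip\noindent
A3: The inputs are independent of $g$, and $p(Y_t|X_t;g)=\prod_{j\le t}p(y_j|x_j;g)$. The data inputs $x_{T+1},x_{T+2},\ldots$ are iid and independent of $X_T$.
\smallskip

For $m\ge0$, define
\begin{align*}
a_m&=\tfrac1N H(y_{T+m+1}|x_{T+m+1},Z_{T+m}), & a_*&=\tfrac1N H(y_{T+1}|x_{T+1},g),\\
b_m&=\tfrac1N H(y_{T+m+1}|Z_{T+m}), & b_*&=\tfrac1N H(y_{T+1}|g),\\
u_m&=\tfrac1N H(y_{T+m+1}|X_T,Y_{T+m}).
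\end{align*}
Then $i_m=b_m-a_m$ is the one-shot mutual information after $m$ extra training symbols distributed like the data, and $i_*=b_*-a_*$ is the mutual information with known parameters. In particular, $\cI'(\cX;\cY)=\lim_B i_0$. The chain rule gives
\begin{equation}
H(Y_{T+m}|X_T)=H(Y_T|X_T)+N\sum_{j<m}u_j,\qquad
H(Y_{T+m}|X_{T+m})=H(Y_T|X_T)+N\sum_{j<m}a_j.
\label{eq:chain}
\end{equation}
The difference of these entropies, divided by $N$, is
\begin{equation}
J_m=\sum_{j<m}(u_j-a_j)=\tfrac1N I(x_{T+1},\ldots,x_{T+m};y_{T+1},\ldots,y_{T+m}|Z_T).
\label{eq:J}
\end{equation}

With $m_\eps=\lceil\eps T\rceil$, we consider three properties:
\begin{align*}
\text{A1:}\quad&\lim_{\eps\searrow0}\limsup_{B\to\infty}\,(a_0-a_{m_\eps})=0,\\
\text{A2:}\quad&\lim_{\eps\searrow0}\limsup_{B\to\infty}\,(u_0-u_{m_\eps})=0,\\
\text{F:}\quad&\lim_{\eps\searrow0}\limsup_{B\to\infty}\,(J_{m_\eps}/m_\eps-i_0)=0.
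\end{align*}
The first two are the assumptions of \cite{GH} whenever the limits used there exist. As we show below, F is the derivative formula, written so that no limit in $B$ needs to exist.

We call a model \emph{regular} at $\tau$ if $\cH(\cY_\eps|\cX)$ and $\cH(\cY_\eps|\cX_\eps)$ exist and are finite for all small $\eps\ge0$, and $b_0$ is bounded above in $B$. Regularity follows from the standing hypotheses of \cite{GH}, where these entropies and $b_0$ are taken to converge.

\subsection{Inequalities at finite blocklength}

\begin{lem}\label{lem:finite}
The sequences $a_m$, $b_m$, $u_m$ are nonincreasing and $i_m$ is nondecreasing. They satisfy $a_m\ge a_*$, $b_*\le b_m\le u_m\le u_0=b_0$, and $0\le i_m\le i_*$. For $m\ge1$,
\begin{gather}
\frac1m\sum_{j<m}i_j\le\frac{J_m}{m}\le i_m,\label{eq:sandwich}\\
N\sum_{j<m}(u_j-b_*)\le N\sum_{j<m}(a_j-a_*)=I(g;z_{T+1},\ldots,z_{T+m}|Z_T).\label{eq:learn}
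\end{gather}
\end{lem}

\begin{proof}
Given $g$, the data pairs are iid and independent of $Z_T$. We may therefore replace $z_{T+m+1}$ in each definition by a single fresh data pair $(x,y)$. Since $x$ is independent of $g$ and of the other pairs, $Ni_m=I(x;y,Z_{T+m})$. The first two sentences of the lemma follow by enlarging the conditioning, either with further observations or with $g$.

The lower bound in \eqref{eq:sandwich} follows from \eqref{eq:J} and $u_j\ge b_j$. For the upper bound, let $Z^{(t)}$ be $Z_{T+m}$ with $z_t$ removed. Then
\begin{equation*}
NJ_m\overset{(a)}{=}\sum_{t=T+1}^{T+m}I(x_t;X_{t-1},Y_{T+m})
\overset{(b)}{\le}\sum_{t=T+1}^{T+m}I(x_t;y_t,Z^{(t)})
\overset{(c)}{=}mNi_{m-1}\le mNi_m.
\end{equation*}
Step $(a)$ is the chain rule together with the independence of $x_t$ and $(X_{t-1},Y_T)$. Step $(b)$ reveals the later inputs, and $(c)$ holds because the data pairs are exchangeable.

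Finally, the chain rule gives the equality in \eqref{eq:learn}. It also shows that the left side of \eqref{eq:learn} is $I(g;y_{T+1},\ldots,y_{T+m}|Z_T)$, which gives the inequality.
\end{proof}

Consider a regular model. By \eqref{eq:chain} and Lemma \ref{lem:finite}, both $\cH(\cY_\eps|\cX)$ and $\cH(\cY_\eps|\cX_\eps)$ are concave for small $\eps\ge0$. They agree at zero, and their difference quotients at zero are at most $\limsup_B b_0$. Each is therefore continuous at zero and has a finite right derivative there, which is the limit of its one-sided derivatives as $\eps\searrow0$. Thus \eqref{eq:Delta} is well defined with no differentiability assumption, and
\begin{equation}
\Delta=\lim_{\eps\searrow0}\cJ(\eps),\qquad \cJ(\eps)=\lim_{B\to\infty}\frac{J_{m_\eps}}{m_\eps}.
\label{eq:DJ}
\end{equation}
Since $i_0\le J_m/m$, a regular model has property F if and only if $\cI'(\cX;\cY)$ exists and equals $\Delta$.

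\subsection{Computation of $\Delta$}

\begin{thm}\label{thm:main}
Under A3, property A1 holds if and only if both A2 and F hold. If the model is regular at $\tau$, then, whether or not these properties hold:
\begin{enumerate}
\item[(i)] $\displaystyle\Delta=\lim_{\eps\searrow0}\liminf_{B\to\infty}i_{m_\eps}=\lim_{\eps\searrow0}\limsup_{B\to\infty}i_{m_\eps}$;
\item[(ii)] every sequence $m(B)=o(B)$ has $\limsup_B i_{m(B)}\le\Delta$, and some such sequence has $i_{m(B)}\to\Delta$;
\item[(iii)] $\displaystyle\liminf_{B\to\infty}\frac{I(X_B;Y_B)}{NB}\ge\liminf_{B\to\infty}\frac{J_{B-T}}{B}\ge(1-\tau)\Delta\ge(1-\tau)\limsup_{B\to\infty}i_0$.
\end{enumerate}
\end{thm}

\begin{proof}
Lemma \ref{lem:finite} gives
\begin{equation*}
(u_0-u_m)+(J_m/m-i_0)\le(b_0-b_m)+(i_m-i_0)=a_0-a_m.
\end{equation*}
Both terms on the left are nonnegative, so A1 implies A2 and F. Conversely, for $n\ge2m$,
\begin{equation*}
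\frac{J_n}{n}-i_0=\frac1n\sum_{j<n}\bigl[(a_0-a_j)-(u_0-u_j)\bigr]\ge\frac{a_0-a_m}{2}-(u_0-u_n).
\end{equation*}
Taking $m=m_\eps$ and $n=m_{3\eps}$ shows that A2 and F imply A1.

For $n\ge m$, the lower bound in \eqref{eq:sandwich} and $i_j\ge0$ give
\begin{equation}
J_n\ge(n-m)\,i_m.\label{eq:Jn}
\end{equation}
We apply this with $m=m_\eps$ and $n=m_{\sqrt\eps}$, and combine it with the upper bound in \eqref{eq:sandwich}:
\begin{equation*}
\cJ(\eps)\le\liminf_B i_{m_\eps}\le\limsup_B i_{m_\eps}\le\frac{\cJ(\sqrt\eps)}{1-\sqrt\eps}.
\end{equation*}
Now \eqref{eq:DJ} gives (i).

If $m(B)=o(B)$, then eventually $i_{m(B)}\le i_{m_\eps}$ for each $\eps>0$, which proves the first part of (ii). By (i) and monotonicity, there are $B_1<B_2<\cdots$ such that $i_{m_{1/k}}\ge\Delta-1/k$ for $B\ge B_k$. The choice $m(B)=m_{1/k}$ for $B_k\le B<B_{k+1}$ proves the second part.

The first inequality in (iii) holds because $NJ_{B-T}=I(X_B;Y_B|X_T)\le I(X_B;Y_B)$. The second is \eqref{eq:Jn} with $n=B-T$ and the sequence $m(B)$ just constructed. The third is (ii) with $m(B)=0$.
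\end{proof}

The lower bound in \eqref{eq:sandwich} is the familiar successive-decoding bound \cite{LC,TMVT}, and it underlies \cite[Theorem 4]{GH}. Pairing it with the upper bound is what identifies $\Delta$. By (iii), the quantity $(1-\tau)\Delta$ is a valid lower bound for every regular model, and it is at least the one-shot bound. Since A1 implies A2, the separate test for A2 in \cite[Lemma 1]{GH} is not needed once A1 is known. It remains to decide when A1 holds.

\section{Training with iid Inputs}

\subsection{A moment condition}

Let $\|\cdot\|_2$ be the $L^2$ norm, and let $(\cdot)_+$ and $(\cdot)_-$ denote positive and negative parts.

\smallskip\noindent
A4: There are a constant $c$ and, for each $B$, a probability density $r$ on the output alphabet such that, for all $t$,
\begin{equation*}
\|(\log p(y_t|x_t;g))_+\|_2\le cN,\qquad\|(\log r(y_t))_-\|_2\le cN.
\end{equation*}

An output alphabet with at most $e^{cN}$ letters meets A4, with $r$ uniform. So does a system whose output has additive standard Gaussian noise and satisfies $\E\|y_t\|^4=O(N^2)$, with $r$ standard Gaussian. We set $c_1=2c+3$.

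\begin{lem}\label{lem:moment}
Under A4, if $A-(x_t,g)-y_t$ is a Markov chain, then $\|\log p(y_t|A)\|_2\le c_1N$. In particular, $|H(y_t|A)|\le c_1N$.
\end{lem}

\begin{proof}
Write $\log p(y_t|A)=\log p(y_t|x_t;g)+U=\log r(y_t)-V$. Conditioning on $(A,x_t,g)$ gives $\E e^U\le1$, and conditioning on $A$ gives $\E e^V\le1$. Hence each of $U$ and $V$ exceeds $s$ with probability at most $e^{-s}$, and $\|U_+\|_2,\|V_+\|_2\le\sqrt2$. The lemma follows from
\[
|\log p(y_t|A)|\le(\log p(y_t|x_t;g))_++U_++(\log r(y_t))_-+V_+.\qedhere
\]
\end{proof}

\subsection{Validity of the formula outside a countable set}

In this section the training inputs are iid with distribution $Q=Q_B$, and the data inputs have distribution $P=P_B$. The prior, the channel, $P$ and $Q$ do not depend on $\tau$. We say that $P$ is \emph{contiguous} to $Q$ \cite[Ch.~6]{vdV} if for each $\eta>0$ there is a $\delta>0$ such that, for all large $B$ and all sets $E$,
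\begin{equation}
Q(E)\le\delta\ \Longrightarrow\ P(E)\le\eta.\label{eq:contig}
\end{equation}
This includes $P=Q$, and $P\le KQ$ for a constant $K$. Define the training entropy
\begin{equation}
\Phi(\tau)=\lim_{B\to\infty}\frac{H(Y_T|X_T)}{NB}=\tau\,\cH(\cY|\cX).
\end{equation}

\begin{thm}\label{thm:iid}
Assume A3 and A4, that $P$ is contiguous to $Q$, and that $\Phi$ exists on $(0,1)$. Then $\Phi$ is concave, and A1, A2 and F hold at every $\tau$ where $\Phi$ is differentiable. In particular, they hold for all but countably many $\tau$.
\end{thm}

\begin{proof}
Extend $Z_T$ to an unending sequence $z'_1,z'_2,\ldots$ of training pairs, independent of the data pairs given $g$, so that $Z'_T=Z_T$. Let $\alpha_n=\frac1NH(y'_{n+1}|x'_{n+1},Z'_n)$. This sequence is nonincreasing and bounded by $c_1$, and $\Phi(s)=\lim_B\frac1B\sum_{n<sB}\alpha_n$. Hence $\Phi$ is concave. Comparing $\alpha_n$ with its averages over intervals to the right and to the left of $n$ gives
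\begin{equation}
\Phi'(s+)\le\liminf_B\alpha_n\le\limsup_B\alpha_n\le\Phi'(s-)\qquad\text{whenever }n/B\to s\in(0,1).
\label{eq:slopes}
\end{equation}

We first show that a few data pairs hardly help to predict a training output. Let $S=(z_{T+1},\ldots,z_{T+m})$, and define $\alpha_n^S$ like $\alpha_n$ with additional conditioning on $S$. This sequence is also nonincreasing. For $k\ge1$,
\begin{equation*}
k(\alpha_{T+k}-\alpha_T^S)\overset{(a)}{\le}\sum_{n=T}^{T+k-1}(\alpha_n-\alpha_n^S)
\overset{(b)}{=}\tfrac1NI(z'_{T+1},\ldots,z'_{T+k};S|Z_T)
\overset{(c)}{\le}\tfrac1NI(g;S|Z_T)\overset{(d)}{\le}2c_1m.
\end{equation*}
Step $(a)$ is monotonicity, $(b)$ is the chain rule, $(c)$ is data processing, and $(d)$ follows from \eqref{eq:learn} and Lemma \ref{lem:moment}. Take $m=m_\eps$ and $k=m_{\sqrt\eps}$, and put $s=\tau(1+\sqrt\eps)$. If $\Phi$ is differentiable at $\tau$, then \eqref{eq:slopes} gives
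\begin{equation}
\limsup_B(\alpha_T-\alpha_T^S)\le\Phi'(\tau)-\Phi'(s+)+2c_1\sqrt\eps.\label{eq:small}
\end{equation}
The right side tends to zero with $\eps$, because the right derivative of a concave function is right-continuous.

We now pass from training outputs to data outputs. For a fixed input $x$, let $y$ be a fresh output and set $\psi(x)=\frac1NI(y;S|Z_T)\ge0$. Then
\begin{equation*}
\int\psi\,dQ=\alpha_T-\alpha_T^S,\qquad\int\psi\,dP=a_0-a_m,\qquad\int\psi^2\,dP\le4c_1^2.
\end{equation*}
The last bound follows from Jensen's inequality and Lemma \ref{lem:moment}, since $N\psi(x)$ is the conditional mean, given $x$, of $\log p(y|x,Z_T,S)-\log p(y|x,Z_T)$.

Fix $\eta>0$ and take $\delta$ from \eqref{eq:contig}. For small $\eps$ and then large $B$, \eqref{eq:small} gives $\int\psi\,dQ\le\eta\delta$. Hence $Q(\psi>\eta)\le\delta$, and so $P(\psi>\eta)\le\eta$. By the Cauchy--Schwarz inequality, $a_0-a_{m_\eps}\le\eta+2c_1\sqrt\eta$. This proves A1, and Theorem \ref{thm:main} gives A2 and F.
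\end{proof}

The test involves only the training phase. Since the $\alpha_n$ are bounded, $\Phi$ always exists along a subsequence of blocklengths, by the Arzel\`a--Ascoli theorem. The slope bound \eqref{eq:slopes} is standard; compare \cite{RP} and \cite[Theorem 1]{GH}. For $P=Q$ it gives A1 directly, essentially as in \cite[Corollary 1]{GH}. The side-information step is what allows $P\ne Q$.

When $P=Q$, exceptional points do not affect the optimized rate.

\begin{cor}\label{cor:opt}
Assume A3, A4, $P=Q$, and regularity at every $\tau$. Then $\Delta(\tau)$ is nondecreasing, $\cI'(\cX;\cY)=\Delta(\tau)$ wherever $\Delta$ is continuous, and
\begin{equation}
\lim_{B\to\infty}\ \max_{0\le n<B}\Bigl(1-\frac nB\Bigr)\frac{I(x_{n+1};y_{n+1}|Z_n)}{N}=\sup_{0<\tau<1}(1-\tau)\Delta(\tau).
\label{eq:opt}
\end{equation}
\end{cor}

\begin{proof}
The sequence $\iota_n=\frac1NI(x_{n+1};y_{n+1}|Z_n)$ is nondecreasing and lies in $[0,2c_1]$, and $i_m=\iota_{T+m}$ at every $\tau$. For $\tau'<\tau$, Theorem \ref{thm:main}(ii) gives
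\[
\Delta(\tau')\le\liminf_B\iota_{\lfloor\tau B\rfloor}\le\limsup_B\iota_{\lfloor\tau B\rfloor}\le\Delta(\tau),
\]
which proves the first two claims. The choice $n=T+m(B)$ from Theorem \ref{thm:main}(ii) gives the lower bound in \eqref{eq:opt}. For the upper bound, consider any subsequence along which the maximizers satisfy $n/B\to s$. If $s=1$, the maximum tends to zero. Otherwise its upper limit is at most $(1-s)\Delta(\tau)$ for every $\tau>s$, and we let $\tau\searrow s$.
\end{proof}

\subsection{Systems for which the assumptions fail}

Two constructions show that Theorem \ref{thm:iid} is sharp. In both, $N=1$ and $g$ is a binary sequence whose first $d$ entries are iid fair bits and whose other entries are zero. Let $w_t$ be iid uniform on $[0,1)$, let $k_t$ be the sequence of binary digits of $w_t$, and let $s_t=\langle g,k_t\rangle\bmod2$. The output is
\begin{equation}
y_t=w_t+o_t\in[0,2),\label{eq:parity}
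\end{equation}
where the bit $o_t$ is specified below. Then A4 holds with $r=1/2$. The differential entropy of $y_t$, given variables independent of $w_t$, is the entropy of $o_t$ given those variables and $w_t$.

We use the following fact. Given $d$ and at most $d-\rho$ earlier parities, a new parity $s_t$ is a fair bit, even with $k_t$ known, except on an event of probability at most $2^{-\rho}$. Indeed, it is fair unless the first $d$ digits of $k_t$ lie in the span of the corresponding earlier vectors.

\subsection*{Example 1: Contiguity is necessary}

Let $P$ and $Q$ be any distributions for which contiguity fails. There are sets $E=E_B$ with $Q(E)\to0$ and $\limsup_BP(E)>0$. Let
\[
d=\bigl\lceil B\sqrt{Q(E)}+\sqrt B\,\bigr\rceil=o(B).
\]
In \eqref{eq:parity}, let $o_t=s_t$ if $x_t\in E$, and let $o_t$ be an independent fair bit otherwise. Every $\alpha_n$ lies between $(1-Q(E))\log2$ and $\log2$, so $\Phi(\tau)=\tau\log2$ is differentiable everywhere.

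By Markov's inequality, more than $d/2$ training inputs fall in $E$ with probability at most $2\sqrt{Q(E)}$. The fact above then gives $a_0\to\log2$ and hence $i_0\to0$. On the other hand, $a_*=(1-P(E))\log2$, and \eqref{eq:learn} gives $a_{m_\eps}-a_*\le d\log2/m_\eps\to0$. Therefore
\[
a_0-a_{m_\eps}=P(E)\log2+o(1),
\]
and A1 fails at \emph{every} $\tau$.

Suppose in addition that $1-P(E)$ has a limit point $\theta\in(0,1)$. Along that subsequence, $i_*\to h(\theta/2)-\theta\log2>0$, where $h$ is the binary entropy function. Since \eqref{eq:J} and \eqref{eq:learn} give $J_{m_\eps}/m_\eps-i_*\to0$, F also fails at every $\tau$.

\medskip
The second construction has $P=Q$.

\begin{thm}\label{thm:curves}
For every nondecreasing $\varphi:(0,1)\to[0,1]$ there is a scalar model, with iid fair binary inputs in both phases, that meets A3 and A4, is regular, and satisfies
\begin{equation}
\cI'(\cX;\cY)=\varphi(\tau)\log2,\qquad\Delta=\varphi(\tau+)\log2
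\end{equation}
at every $\tau\in(0,1)$. Property A2 holds at every $\tau$, while A1 and F fail exactly where $\varphi(\tau)<\varphi(\tau+)$.
\end{thm}

\begin{proof}
Use \eqref{eq:parity} with $o_t=x_t\oplus s_t$ and a random $d$, chosen as follows. Draw $V$ uniformly from $(0,1)$. Let $D=\{\tau:\varphi(\tau)\ge V\}$ and $\theta=\inf D$, with $\theta=1$ if $D$ is empty. Set
\[
d=\begin{cases}\max(0,\lfloor\theta B-\sqrt B\rfloor),&\theta\in D;\\ \lceil\theta B+\sqrt B\,\rceil,&\theta\notin D.\end{cases}
\]
Fix $\tau$ and let $\rho=\lfloor\sqrt B/2\rfloor$. For each $V$ and all large $B$, we have $d\le T-\rho$ if $\tau\in D$, and $d\ge T+\rho$ otherwise. Hence
\begin{equation}
\Pr(d\le T-\rho)\to\varphi(\tau),\qquad\Pr(d\ge T+\rho)\to1-\varphi(\tau).\label{eq:d}
\end{equation}
Because $x_t$ is a fair bit, $b_m=u_m=\log2$ for all $m$, and A2 holds. Also, $a_0=H(s_{T+1}|k_{T+1},Z_T)$. Conditioning on $d$ and using the fact above gives $\liminf_Ba_0\ge(1-\varphi(\tau))\log2$.

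For the opposite bound, call a binary sequence a candidate if it is supported on the first $T-\rho$ entries and reproduces $s_1,\ldots,s_T$. The candidates are determined by $Z_T$. A fixed sequence other than $g$ reproduces these parities with probability $2^{-T}$, so a candidate other than $g$ exists with probability at most $2^{-\rho}$. Let $\Omega$ be the event that there is exactly one candidate. Then $\Pr(\Omega)\ge\Pr(d\le T-\rho)-2^{-\rho}$. The event that $\Omega$ occurs and the candidate predicts $s_{T+1}$ wrongly has probability at most $2^{-\rho}$. Given the indicator of this event, $s_{T+1}$ is known on $\Omega$. Therefore
\[
a_0\le h(2^{-\rho})+(1-\Pr(\Omega))\log2.
\]
With \eqref{eq:d}, we conclude that $a_0\to(1-\varphi(\tau))\log2$ and $i_0\to\varphi(\tau)\log2$.

This holds for every $\tau$, so bounded convergence gives $\Phi(\tau)=\log2\int_0^\tau(1-\varphi(s))\,ds$. By \eqref{eq:chain},
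\[
\cH(\cY_\eps|\cX)=\frac{\Phi(\tau)}{\tau}+\eps\log2,\qquad\cH(\cY_\eps|\cX_\eps)=\frac{\Phi((1+\eps)\tau)}{\tau}.
\]
The model is thus regular, with $\Delta=\varphi(\tau+)\log2$. The statement about A1 follows from Theorem \ref{thm:main}.
\end{proof}

\subsection*{Example 2: Exceptional training fractions}

Given distinct points $\tau_1,\tau_2,\ldots$ in $(0,1)$, take $\varphi(\tau)=\sum_{j:\tau_j<\tau}2^{-j}$. The formula then fails at these points and nowhere else.

An exception can also fall on the optimum. Let $\varphi(\tau)=0$ for $\tau\le\frac12$ and $\varphi(\tau)=1$ otherwise. The formula recommends $\tau=\frac12$ and predicts half a bit per symbol. The true one-shot rate at this $\tau$ is zero, although $o(B)$ extra training symbols restore the prediction.

Changing the value of $\varphi$ at a jump leaves every limit \eqref{eq:H} unchanged. Hence no rule based on these limits alone can give $\cI'(\cX;\cY)$ at every $\tau$ for all models with iid inputs.

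\section{Worst-case Priors and an Example}

\subsection{Largest possible error of the formula}

Lemma \ref{lem:finite} bounds the error of the formula by the loss from not knowing the parameters:
\begin{equation}
0\le J_m/m-i_0\le i_*-i_0.\label{eq:error}
\end{equation}
We now show that the upper bound is attained asymptotically after a change of prior that the training phase cannot detect. Tildes denote quantities computed with the new prior, for the same channel and inputs.

\begin{thm}\label{thm:prior}
Fix $\tau$. Assume A3 and A4, and let $x_1,\ldots,x_T$ be independent (for example, iid or deterministic). There are priors $\tilde\pi$ with countable support such that, as $B\to\infty$:
\begin{enumerate}
\item[(i)] the total variation distance between the distributions of $Z_{T+1}$ under $\pi$ and $\tilde\pi$ tends to zero;
\item[(ii)] each of $a_0$, $b_0$, $a_*$, $b_*$ and $H(Y_T|X_T)/(NT)$ changes by $o(1)$;
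\item[(iii)] for every $\eps>0$, the differences $\tilde a_{m_\eps}-a_*$, $\tilde u_{m_\eps}-b_*$ and $\tilde J_{m_\eps}/m_\eps-i_*$ tend to zero.
\end{enumerate}
If $\cH(\cY|\cX)$, $\lim a_*$ and $\lim b_*$ exist under $\pi$, then the new model is regular at $\tau$, with
\begin{equation}
\tilde\imath_0=i_0+o(1),\qquad\tilde\Delta=\lim_{B\to\infty}i_*.
\label{eq:worst}
\end{equation}
\end{thm}

\begin{proof}
Let $n=T+1$. We sample a codebook from $\pi$ that is just large enough to reproduce the distribution of $Z_n$. It then has almost no entropy left after training.

\emph{Step 1: Concentration given the parameters.} Define
\[
\xi=\log\frac{p(Y_n|X_n;g)}{p(Y_n|X_n)},\qquad R(g)=\E[\xi|g].
\]
Here $R(g)\ge0$ because it is a divergence. By the chain rule and Lemma \ref{lem:moment}, $\xi$ is square integrable and $\E R(g)=I(g;Z_n)\le2c_1Nn$.

The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that a square-integrable function $\xi$ of independent variables has variance at most $\sum_t\E(\xi-\xi_t)^2$, for any square-integrable functions $\xi_t$ that do not depend on the $t$th variable. Given $g$, the pairs $z_1,\ldots,z_n$ are independent. Define $\xi_t$ like $\xi$ with the pair $z_t$ omitted, so that
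\[
\xi-\xi_t=\log p(y_t|x_t;g)-\log p\bigl(y_t\,|\,x_t,(z_j)_{j\le n,\,j\ne t}\bigr).
\]
We apply the inequality given $g$, average over $g$, and use Lemma \ref{lem:moment} to get
\begin{equation}
\E(\xi-R(g))^2\le4c_1^2N^2n.\label{eq:ES}
\end{equation}

\emph{Step 2: A layered codebook.} The variable $R(g)$ need not concentrate, so we sort the parameters by its value. Put
\[
\sigma=Nn^{3/4},\qquad L(g)=\lceil R(g)+2\sigma\rceil,\qquad\pi_\ell=\Pr(L(g)=\ell),\qquad K_\ell=\lceil e^\ell\rceil.
\]
For each $\ell$ with $\pi_\ell>0$, draw $K_\ell$ codewords from $\pi(\cdot|L=\ell)$, all independently. Call the collection $C$. Let $\pi_C$ give mass $\pi_\ell/K_\ell$ to each codeword in layer $\ell$. For any square-integrable $f$,
\begin{equation}
\E\int f\,d\pi_C=\int f\,d\pi,\qquad
\operatorname{Var}\int f\,d\pi_C\le\sum_\ell\frac{\pi_\ell^2}{K_\ell}\E[f^2|L=\ell]\le\int e^{-L}f^2\,d\pi.
\label{eq:var}
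\end{equation}

Now draw $C$, draw $g$ from $\pi_C$, and run the system. Then $(g,Z_n)$ has its original distribution, and $C-g-Z_n$ is a Markov chain. Given $C$, the parameter is specified by its layer and its position in that layer. A positive integer variable with mean $\mu$ has entropy at most $1+\log\mu$, and $\log K_\ell\le\ell+1$. Therefore
\begin{equation}
H(g|C)\le\E L+\log\E L+2=I(g;Z_n)+o(Nn).\label{eq:size}
\end{equation}

\emph{Step 3: The codebook reproduces the training distribution.} Fix $(X_n,Y_n)$ with $p(Y_n|X_n)>0$, and regard $f=e^\xi$ as a function of $g$. Then $\int f\,d\pi=1$, and $\int f\,d\pi_C=p(Y_n|X_n,C)/p(Y_n|X_n)$. Write $f=f_1+f_2$, where $f_1=f$ if $\xi\le L(g)-\sigma$ and $f_1=0$ otherwise. Since $e^{-L}f_1^2\le e^{-\sigma}f$, the variance bound in \eqref{eq:var}, which is valid for any integrable function when its right side is finite, gives
\[
\E_C\Bigl|\int f\,d\pi_C-1\Bigr|\le e^{-\sigma/2}+2\int f_2\,d\pi.
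\]
We average over $(X_n,Y_n)$ and use \eqref{eq:ES} with Chebyshev's inequality:
\begin{equation}
\delta_B:=\E\|P_{Z_n|C}-P_{Z_n}\|_1\le e^{-\sigma/2}+2\Pr(\xi-R(g)>\sigma)\le e^{-\sigma/2}+\frac{8c_1^2}{\sqrt n}\to0.
\label{eq:TV}
\end{equation}

\emph{Step 4: No single pair reveals much about the codebook.} For $t\le n$, let $\Lambda_t=p(Y_t|X_t,C)/p(Y_t|X_t)$, with $\Lambda_0=1$. Marginalization does not increase the $L^1$ distance, so $\E|1-1/\Lambda_t|\le\delta_B$ under the joint distribution of $(C,Z_n)$. Hence
\[
\lambda_t=\log\Lambda_t-\log\Lambda_{t-1}=\log\frac{p(y_t|x_t,Z_{t-1},C)}{p(y_t|x_t,Z_{t-1})}
\]
tends to zero in probability, uniformly in $t\le n$. Lemma \ref{lem:moment} gives $\|\lambda_t\|_2\le2c_1N$. For every $\eta>0$, it follows that $\E\lambda_t/N\le\eta+2c_1\Pr(\lambda_t>\eta)^{1/2}$. Since $x_t$ is independent of $(C,Z_{t-1})$, we have $\E\lambda_t=I(C;z_t|Z_{t-1})$. Thus
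\begin{equation}
\kappa_B:=\max_{t\le n}\tfrac1NI(C;z_t|Z_{t-1})\to0.\label{eq:kappa}
\end{equation}

\emph{Step 5: Little entropy survives training.} We have
\begin{equation}
H(g|Z_T,C)\overset{(a)}{=}H(g|C)-I(g;Z_T)+I(C;Z_T)\overset{(b)}{\le}o(Nn)+2c_1N+\kappa_BNT=o(NB).
\label{eq:left}
\end{equation}
Step $(a)$ uses the Markov chain $C-g-Z_T$. Step $(b)$ uses \eqref{eq:size}, \eqref{eq:kappa} and $I(g;z_n|Z_T)\le2c_1N$.

\emph{Step 6: Choice of a codebook.} Consider an entropy $H(y_t|A)$ in which either $t\le n$ and $A=(x_t,Z_{t-1})$, or $t=n$ and $A$ is one of $Z_T$, $(x_n,g)$ and $g$. Let $\chi(g)=\E[-\log p(y_t|A)\,|\,g]$. The same entropy under the prior $\pi_C$ is
\[
H_C(y_t|A)=\int\chi\,d\pi_C-D_C,
\]
where $D_C\ge0$ is the conditional divergence of $p(y_t|A,C)$ from $p(y_t|A)$. Its mean is $I(C;y_t|A)$, which is zero if $A$ contains $g$ and is at most $\kappa_BN$ otherwise. By \eqref{eq:var} and Lemma \ref{lem:moment}, the integral has mean $H(y_t|A)$ and variance at most $e^{-2\sigma}c_1^2N^2$. Therefore
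\[
\tfrac1N\E\bigl|H_C(y_t|A)-H(y_t|A)\bigr|\le c_1e^{-\sigma}+\kappa_B.
\]
This covers $a_0$, $b_0$, $a_*$ and $b_*$. Averaging over $t\le T$ covers $H(Y_T|X_T)/(NT)$.

Add together these five absolute errors, $\|P_{Z_n|C}-P_{Z_n}\|_1$, and $H_C(g|Z_T)/(NB)$. By \eqref{eq:TV} and \eqref{eq:left}, the mean of the sum tends to zero. For each $B$, choose a codebook for which the sum is at most its mean, and let $\tilde\pi=\pi_C$. Then (i) and (ii) hold, and $\tilde H(g|Z_T)=o(NB)$.

\emph{Step 7: The data phase.} Under $\tilde\pi$, \eqref{eq:learn} gives, for every $m$,
\[
0\le\sum_{j<m}(\tilde u_j-\tilde b_*)\le\sum_{j<m}(\tilde a_j-\tilde a_*)\le\tfrac1N\tilde H(g|Z_T)=o(B).
\]
The summands are nonnegative and nonincreasing. Taking $m=m_\eps$ and using (ii) and \eqref{eq:J} proves (iii). If the stated limits exist, then \eqref{eq:chain} gives
\[
\tilde\cH(\cY_\eps|\cX)=\cH(\cY|\cX)+\eps\lim b_*,\qquad\tilde\cH(\cY_\eps|\cX_\eps)=\cH(\cY|\cX)+\eps\lim a_*.
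\]
Since $\tilde b_0$ is bounded by (ii), the new model is regular, and \eqref{eq:worst} follows.
\end{proof}

Step 3 is the soft-covering argument of \cite{HV,Cuff}, and codebooks with layers of different sizes appear in variable-length resolvability \cite{YH}. Sharp transitions for particular discrete priors are known for Gaussian channels \cite{MGS} and for noiseless discrete channels \cite{NZ}. Here the channel and the starting prior are restricted only by A4. The codebook also preserves the mutual information of the single pair $z_{T+1}$, which a small change in the entropy of the whole block would not guarantee.

\subsection{Channels for which the assumptions hold for all priors}

\begin{cor}\label{cor:channels}
Fix the channel and the input distributions, with independent training symbols. Assume A3, and that A4 holds conditionally on each value of $g$, with the same $c$ and $r$.
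\begin{enumerate}
\item[(i)] At a given $\tau$, property F holds for every sequence of priors if and only if $\sup_\pi(i_*-i_0)\to0$. The corresponding conditions for A1 and A2 are $\sup_\pi(a_0-a_*)\to0$ and $\sup_\pi(b_0-b_*)\to0$.
\item[(ii)] Suppose all inputs are iid, with a distribution that does not depend on $\tau$. Then A1 and A2 hold for every sequence of priors and every $\tau$ if and only if
\begin{equation}
\sup_\pi I(g;Y_B|X_B)=o(NB).\label{eq:cap}
\end{equation}
\end{enumerate}
\end{cor}

\begin{proof}
The conditions in (i) are sufficient by \eqref{eq:error}, $a_m\ge a_*$ and $u_m\ge b_*$. For necessity, note that every prior meets A4, and choose priors within $1/B$ of the relevant supremum. Theorem \ref{thm:prior} supplies new priors such that, for every $\eps>0$,
\[
\tilde J_{m_\eps}/m_\eps-\tilde\imath_0=i_*-i_0+o(1),\qquad
\tilde a_0-\tilde a_{m_\eps}=a_0-a_*+o(1),\qquad
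\tilde u_0-\tilde u_{m_\eps}=b_0-b_*+o(1).
\]
The property in question therefore fails for the new priors unless the supremum tends to zero.

For (ii), it suffices to consider A1, by Theorem \ref{thm:main}. The sequence $e_t=\frac1NI(g;z_{t+1}|Z_t)$ is nonincreasing and lies in $[0,2c_1]$. It satisfies $e_T=a_0-a_*$ and $\sum_{t<B}e_t=\frac1NI(g;Y_B|X_B)$. Hence, for every prior,
\[
\frac TB\,(a_0-a_*)\le\frac{I(g;Y_B|X_B)}{NB}\le2c_1\tau+(a_0-a_*).
\]
Thus \eqref{eq:cap} holds if and only if $\sup_\pi(a_0-a_*)\to0$ for every $\tau$, and (i) completes the proof.
\end{proof}

\subsection*{Example 3: A linear system with Gaussian noise}

Let $N=1$ and
\[
y_t=g^{\mathsf T}x_t+v_t,
\]
where $g\sim\mathcal N(0,I_B/B)$, the inputs are iid $\mathcal N(0,I_B)$ in both phases, and the noise is iid $\mathcal N(0,1)$. Then A4 holds, $a_*=\frac12\log(2\pi e)$, and $b_*\to\frac12\log(4\pi e)$. The limit $\cH(\cY|\cX)$ exists by the Marchenko--Pastur law.

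Since $\E y_t^2=2$, we have $b_0\le\frac12\log(4\pi e)$. Let $\Pi$ project onto the span of the training inputs. Given $X_T$, the vector $(I-\Pi)g$ is independent of $(\Pi g,Y_T)$. Conditioning on $\Pi g$ therefore gives
\[
a_0\ge\tfrac12\E\log\Bigl[2\pi e\Bigl(1+\frac{\|(I-\Pi)x_{T+1}\|^2}{B}\Bigr)\Bigr]\to\tfrac12\log\bigl[2\pi e(2-\tau)\bigr].
\]
For each $\tau$, Theorem \ref{thm:prior} now yields a regular model, with the same channel and inputs, in which
\[
\tilde\Delta=\tfrac12\log2,\qquad\limsup_B\tilde\imath_0\le\tfrac12\log\frac2{2-\tau}.
\]
As $\tau$ is taken smaller, the formula overstates the one-shot mutual information by an arbitrarily large factor. Linearity, Gaussian noise and iid inputs together do not make the assumptions superfluous.

\section{Discussion and Conclusion}

\subsection{Use of the formula}

In a regular memoryless model, $(1-\tau)\Delta$ can be used as a lower bound without checking A1 or A2. One-shot training attains it after $o(B)$ further training symbols. Under the hypotheses of Theorem \ref{thm:iid}, these extra symbols matter only at corners of the training entropy. Under those of Corollary \ref{cor:opt}, optimizing the formula gives the correct optimal one-shot rate, even if the optimum lies at a corner.

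\subsection{The question of superfluous assumptions}

For iid inputs, with A4 and a limiting training entropy, the suggestion in \cite{GH,MGH} is correct at all but countably many training fractions, and Theorem \ref{thm:curves} shows that no smaller class of exceptional sets suffices. By Corollary \ref{cor:channels}, a channel that meets A4 uniformly is free of exceptions for all priors only when a block can reveal at most $o(NB)$ nats about its parameters. In every other such channel, validity at all $\tau$ must come from the prior.

The priors in Theorem \ref{thm:prior} depend on $\tau$ and need not be product distributions, so the theorem does not decide whether a particular structured prior has exceptions. Our results also concern only the passage from \eqref{eq:H} to the mutual information. An expression for \eqref{eq:H} found by the replica method still requires its own justification.

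\begin{thebibliography}{99}

\bibitem{GH} K.~Gao and B.~M. Hochwald, ``Analyzing training using phase transitions in entropy---Part I: General theory,'' arXiv:2012.00970, 2020.

\bibitem{MGH} X.~Meng, K.~Gao, and B.~M. Hochwald, ``A training-based mutual information lower bound for large-scale systems,'' arXiv:2108.00034, 2021.

\bibitem{MMU} C.~M\'easson, A.~Montanari, and R.~Urbanke, ``Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~12, pp.~5277--5307, 2008.

\bibitem{RP} G.~Reeves and H.~D. Pfister, ``The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact,'' arXiv:1607.02524, 2016.

\bibitem{NZ} J.~Niles-Weed and I.~Zadik, ``It was `all' for `nothing': Sharp phase transitions for noiseless discrete channels,'' arXiv:2102.12422, 2021.

\bibitem{MGS} N.~Merhav, D.~Guo, and S.~Shamai, ``Statistical physics of signal estimation in Gaussian noise: Theory and examples of phase transitions,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~3, 2010.

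\bibitem{HV} T.~S. Han and S.~Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, pp.~752--772, 1993.

\bibitem{Cuff} P.~Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, pp.~7071--7096, 2013.

\bibitem{YH} H.~Yagi and T.~S. Han, ``Variable-length resolvability for general sources and channels,'' arXiv:1701.08712, 2017.

\bibitem{LC} T.~Li and O.~M. Collins, ``A successive decoding strategy for channels with memory,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2005.

\bibitem{TMVT} K.~Takeuchi, R.~R. M\"uller, M.~Vehkaper\"a, and T.~Tanaka, ``On an achievable rate of large Rayleigh block-fading MIMO channels with no CSI,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~10, 2013.

\bibitem{vdV} A.~W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

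\end{thebibliography}

\end{document}
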